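# A DUALITY GAP PROOF OF SUPERFAST CONVERGENCE FOR MODIFIED BARRIER FUNCTIONS IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of Osborne's theorem on superfast convergence of the multiplier estimates in the weighted log barrier method. The hypotheses are his: the linear program has a unique, nondegenerate solution, the minimizations are exact, and the barrier parameters $\mu_k$ tend to zero. The proof rests on one inequality for the duality gap, and bounds the multiplier error from both sides. It shows that the printed estimate $O(\mu_1\cdots\mu_k)$ is false in general unless a geometric factor is included, as it is in Osborne's own application of the result. The companion theorem for the exponential barrier, which assumes a unique solution and strict complementarity, is also proved.

## 1. Introduction

If each term of a barrier function is weighted by the latest estimate of its multiplier, these estimates can converge much faster than the barrier parameter. This is the theme of Osborne's paper [9]. The aim here is to derive its main result directly from the conditions for a minimum.

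The problem and its dual are

$$\min_{x\in X} c^Tx,\qquad X=\{x:\ r(x)=Ax-b\ge 0\},\tag{LP1}$$

$$\max_{u\in U} b^Tu,\qquad U=\{u:\ A^Tu=c,\ u\ge0\}.\tag{LP2}$$

The matrix $A$ is $n\times p$, with rows $a_i^T$ and rank $p<n$. It is assumed throughout that LP1 has a unique solution $x^*$. Write $r^*=r(x^*)$ and $\sigma=\{i:r_i^*=0\}$, and let $\sigma^c$ be the complement of $\sigma$. Index sets used as subscripts select rows or components. Each method starts from weights $w_i>0$, estimates $v_i^0>0$ and parameters $\mu_k>0$. The rates involve

$$\rho=\min_{i\in\sigma^c} r_i^*/w_i .$$

The weighted log barrier was proposed in [8], and Jittorntrum and Osborne [7] analysed it for nonlinear programs. (This account of both works follows [9].) It is distinct from Polyak's modified barrier [10], in which the argument of the logarithm is shifted. Theorem 2.1 of [9] states that, if $|\sigma|=p$ and $\mu_k\to0$, then the primal error is $O(\mu_k)$ and the multiplier error is $O(\mu_1\cdots\mu_k)$. It is obtained there by adapting [7], and Remark 2.1 of [9] indicates how the multiplier rate follows once the primal iterates are under control. No other proof is known to the present writer.

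In section 2 the appeal to nonlinear programming theory is replaced by the inequality

$$\delta_k\le K\mu_k(\|u^*\|+\delta_{k-1}),$$

where $u^*$ solves LP2 and $\delta_k$ is the sum of the primal and dual errors. This gives boundedness, convergence and the primal rate together. No trajectory, limiting Hessian, implicit function theorem or prior convergence theorem is needed. The ingredients are familiar. Dual feasibility of barrier multipliers is classical [3], and bounding variables by the duality gap and a strictly complementary solution is a standard device for interior point methods (see [4]). The final passage from inactive to active multipliers is Osborne's. The simplification lies in applying the gap bound recursively to the weights.

One correction is necessary. Read literally, the estimate $O(\mu_1\cdots\mu_k)$ fails whenever $\rho<1$. At the end of section 3 of [9] a factor $\rho^{-k}$ is included in the calculation, and the order is interpreted in a sense that absorbs it. Theorem 2.1 below gives a two-sided estimate containing this factor, with no additional hypothesis. It implies the result in that intended sense, and also the literal result when $\rho>1$, or when $\rho=1$ and $\sum\mu_k<\infty$. Section 3 treats the exponential barrier, for which the printed rate needs no correction.

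Three elementary observations are used in both sections.

(a) *Scaling.* Replacing $(a_i,b_i,v_i^k)$ by $(a_i/w_i,\,b_i/w_i,\,w_iv_i^k)$ turns either method into the same method with unit weights, and leaves $x^k$ and $\rho$ unchanged. The proofs therefore take $w_i=1$.

(b) *Uniqueness.* If $A_\sigma d\ge0$, then $x^*+td\in X$ for small $t>0$. Hence

$$A_\sigma d\ge 0,\ d\ne0\quad\Longrightarrow\quad c^Td>0.\tag{1.1}$$

Applying this to $\pm d$ shows that $A_\sigma$ has rank $p$.

(c) *Duality.* For $u,v\in U$ and any $y\in R^p$,

$$(v-u)^TAy=0.\tag{1.2}$$

Also $c^Tx^*-b^Tv=v^Tr^*\geq 0$. Thus, if some member of $U$ vanishes on $\sigma^c$, the solutions of LP2 are exactly the members of $U$ that do so.

The norm is $\|v\|=\sum|v_i|$. The notation $f_k\asymp g_k$ means that $f_k=O(g_k)$ and $g_k=O(f_k)$. An $O$ term in an exponent may have either sign. Implied constants do not depend on $k$.

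## 2. The weighted log barrier

At step $k$ the method finds the minimizer $x^k$, over $\{x:r(x)>0\}$, of

$$M^k(x)=c^Tx-\mu_k\sum_{i=1}^n w_iv_i^{k-1}\log r_i(x),$$

and then sets

$$v_i^k=\mu_kw_iv_i^{k-1}/r_i(x^k),\qquad i=1,\dots,n.\tag{2.1}$$

**THEOREM 2.1.** *Suppose that LP1 has a unique solution, that $|\sigma|=p$, and that $\mu_k\to0$. Then the method is well defined, $x^k\to x^*$, and $v^k$ tends to the unique solution $u^*$ of LP2. With $S_k=\mu_1+\dots+\mu_k$,*

$$\|x^k-x^*\|=O(\mu_k),\qquad \|v^k-u^*\|=e^{O(S_k)}\prod_{s=1}^k\frac{\mu_s}{\rho}.\tag{2.2}$$

PROOF. (i) *The gap bounds the error.* The square matrix $A_\sigma$ is nonsingular, so $u^*$ can be defined by $A_\sigma^Tu_\sigma^*=c$, $u^*_{\sigma^c}=0$. Taking $d$ in (1.1) to be each column of $A_\sigma^{-1}$ gives $u^*_\sigma>0$. By (c), $u^*$ is the unique solution of LP2.

For $x\in X$ and $v\in U$,

$$A_\sigma(x-x^*)=r_\sigma(x),\qquad A_\sigma^T(v_\sigma-u_\sigma^*)=-A_{\sigma^c}^Tv_{\sigma^c}.\tag{2.3}$$

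By (1.2), $(v-u^*)^T(r(x)-r^*)=0$. Expanding this gives

$$v^Tr(x)=\sum_{i\in\sigma}u_i^*\,r_i(x)+\sum_{i\in\sigma^c}r_i^*\,v_i .$$

The right side is a combination, with fixed positive coefficients, of the nonnegative components of $r_\sigma(x)$ and $v_{\sigma^c}$. So (2.3) provides a constant $K$ such that

$$\|x-x^*\|+\|v-u^*\|\le K\,v^Tr(x),\qquad x\in X,\ v\in U.\tag{2.4}$$

(ii) *The iterates exist.* Suppose that $v^{k-1}>0$. The domain of $M^k$ contains $x^*+tA_\sigma^{-1}(1,\dots,1)^T$ for small $t>0$. Setting $v=u^*$ in (2.4) gives $c^T(x-x^*)\ge\|x-x^*\|/K$ on $X$, and this linear growth outweighs the logarithms. Thus the strictly convex function $M^k$ tends to $+\infty$ both at infinity and at the boundary of its domain, and it has a unique minimizer. The equation $\nabla M^k(x^k)=0$ reads $A^Tv^k=c$. Hence $v^k\in U$, and $v^k>0$ by (2.1).

(iii) *The recursion.* By (2.1), $(v^k)^Tr(x^k)=\mu_k\|v^{k-1}\|$. With $\delta_k=\|x^k-x^*\|+\|v^k-u^*\|$, inequality (2.4) therefore gives

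$$\delta_k\le K\mu_k(\|u^*\|+\delta_{k-1}),\qquad k\ge2.\tag{2.5}$$

Once $K\mu_k\le\frac12$, this implies $\delta_k\le\max\{\|u^*\|,\delta_{k-1}\}$. So $\delta_k$ is bounded, and then (2.5) shows that $\delta_k=O(\mu_k)$.

(iv) *The product.* For $i\in\sigma^c$, the positive number $r_i(x^s)$ equals $r_i^*+O(\mu_s)$, and so equals $r_i^*e^{O(\mu_s)}$. Iterating (2.1),

$$v_i^k=v_i^0\prod_{s=1}^k\frac{\mu_s}{r_i(x^s)}=v_i^0\,e^{O(S_k)}\prod_{s=1}^k\frac{\mu_s}{r_i^*}.$$

By (2.3), $\|v^k-u^*\|\asymp\max_{i\in\sigma^c}v_i^k$. Constant factors can be absorbed into $e^{O(S_k)}$ because $S_k\ge\mu_1$, and (2.2) follows. ∎

**REMARK 2.1.** Since $S_k=o(k)$, the following are immediate under the hypotheses of the theorem.

(a) For every $\theta$ with $0<\theta<\rho$, the multiplier error is $O(\prod_{s=1}^k(\mu_s/\theta))$.

(b) If $\sum\mu_k<\infty$, its exact order is $\rho^{-k}\prod_{s=1}^k\mu_s$. For the usual choice $\mu_k=\mu_0\alpha^k$, $0<\alpha<1$, this gives

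$$\|v^k-u^*\|\asymp(\mu_0/\rho)^k\alpha^{k(k+1)/2}.$$

In particular, the error is $o((\alpha+\varepsilon)^{k^2/2})$ for every $\varepsilon>0$. This is the meaning given to the order of convergence in [9, section 3].

(c) The literal estimate $O(\prod_{s=1}^k\mu_s)$ holds if $\rho>1$, and also if $\rho=1$ and $\sum\mu_k<\infty$. It fails if $\rho<1$.

**EXAMPLE 2.1.** Minimize $x$ subject to $x\ge0$ and $\beta-x\ge0$, with $\beta>0$ and unit weights. Here $u^*=(1,0)^T$, $\rho=\beta$, and

$$\frac{v_2^k}{\mu_1\cdots\mu_k}=\frac{v_2^0}{\prod_{s=1}^k(\beta-x^s)}\ge\frac{v_2^0}{\beta^k}.$$

The ratio is unbounded if $\beta<1$. It is also unbounded if $\beta=1$ and $\sum\mu_k=\infty$, because $x^s/\mu_s=v_1^{s-1}/v_1^s\to1$. So the literal estimate can fail in the one case left open by Remark 2.1(c).

**REMARK 2.2.** The condition $|\sigma|=p$ cannot simply be omitted. Minimize $x$ subject to two copies of $x\ge0$, with $w=(1,2)^T$. For $k\geq1$, $v_1^k+v_2^k=1$ and $v_1^k/v_2^k=2^{-k}v_1^0/v_2^0$. Convergence of $v^k$ is therefore only linear, whatever the choice of $\mu_k$.

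## 3. The weighted exponential barrier

The second method of [9], credited there to Eriksson [2], finds the minimizer $x^k$, over $R^p$, of

$$G^k(x)=c^Tx+\mu_k\sum_{i=1}^nw_iv_i^{k-1}e^{-r_i(x)/(\mu_kw_i)},$$

and then sets

$$v_i^k=v_i^{k-1}e^{-r_i(x^k)/(\mu_kw_i)},\qquad i=1,\dots,n.\tag{3.1}$$

More is known about this iteration. Tseng and Bertsekas [11] analyse it as the exponential method of multipliers. Its updates telescope, so that $v^k$ lies on an entropy penalty trajectory; this is a standard observation for Bregman proximal methods (see [6], and [5] for a recent use). Cominetti and San Martín [1] proved that this trajectory converges exponentially fast, and Weed [12] gave a short nonasymptotic proof for bounded polytopes. No novelty is claimed for the telescoping or for the exponential decay. The argument below is included because it obtains Theorem 3.2 of [9], with its exact exponent, from the same identity (1.2). Degeneracy, $|\sigma|>p$, is allowed.

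**THEOREM 3.1.** *Suppose that LP1 has a unique solution, that $\sigma^c$ is nonempty (so that $\rho$ is defined), and that some $u^*\in U$ has $u^*_\sigma>0$ and $u^*_{\sigma^c}=0$. Put $T_k=\sum_{s=1}^k1/\mu_s$ and $T_0=0$. Then the method is well defined, and there is a solution $v^*$ of LP2 for which*

$$\|x^k-x^*\|=O(\mu_ke^{-\rho T_{k-1}}),\qquad \|v^k-v^*\|\asymp e^{-\rho T_k}.$$

*In particular, the two errors are $O(\mu_k)$ and $O(\prod_{s=1}^ke^{-\rho/\mu_s})$, and both tend to zero if $\mu_k\to0$.*

PROOF. (i) *The iterates and their limit.* For $v>0$ let

$$\Phi_v(z)=c^Tz+\sum_{i\in\sigma}v_ie^{-a_i^Tz}=\sum_{i\in\sigma}\left(u_i^*a_i^Tz+v_ie^{-a_i^Tz}\right).$$

Each bracket is bounded below and tends to $+\infty$ with $|a_i^Tz|$. As $A_\sigma$ has rank $p$, it follows that $\Phi_v(z)\to+\infty$ as $\|z\|\to\infty$. Now

$$G^k(x^*+\mu_kz)\ge c^Tx^*+\mu_k\Phi_{v^{k-1}}(z),$$

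so the strictly convex function $G^k$ has a unique minimizer. Its stationarity condition is $A^Tv^k=c$, and so $v^k\in U$.

Let $z^*$ minimize $\Phi_{v^0}$, and put $\kappa_i=v_i^0e^{-a_i^Tz^*}$ for all $i$. Define $v_i^*=\kappa_i$ on $\sigma$ and $v_i^*=0$ on $\sigma^c$. The equation $\nabla\Phi_{v^0}(z^*)=0$ says that $v^*\in U$, so $v^*$ solves LP2.

(ii) *The rate.* Put

$$y^k=\sum_{s=1}^k\frac{x^s-x^*}{\mu_s}-z^*,\qquad y^0=-z^*,$$

and write $t_i=a_i^Ty^k$. Iterating (3.1) gives

$$v_i^k=\kappa_ie^{-r_i^*T_k}e^{-t_i}.\tag{3.2}$$

The identity $(v^k-v^*)^TAy^k=0$ now becomes

$$\sum_{i\in\sigma}\kappa_i\,t_i(1-e^{-t_i})=\sum_{i\in\sigma^c}\kappa_ie^{-r_i^*T_k}\,t_ie^{-t_i}.\tag{3.3}$$

The right side is at most $\sum\kappa_i$, because $te^{-t}\le1$. Each term on the left is nonnegative and tends to infinity with $|t_i|$. Hence $A_\sigma y^k$ is bounded, and so is $y^k$.

On a bounded interval, $t(1-e^{-t})$ is at least a positive multiple of $t^2$. The left side of (3.3) is therefore at least a positive multiple of $\|y^k\|^2$, while the right side is $O(e^{-\rho T_k}\|y^k\|)$. Thus

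$$\|y^k\|=O(e^{-\rho T_k}).$$

By (3.2), $v_i^k-v_i^*=O(\|y^k\|)$ on $\sigma$, and $v_i^k\asymp e^{-r_i^*T_k}$ on $\sigma^c$. This is the multiplier estimate. The primal estimate follows from $x^k-x^*=\mu_k(y^k-y^{k-1})$. ∎
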